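# Orthogonal Ascent Has a Sharp Stability Threshold in Sharpness-Aware Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate Gap Guided Sharpness-Aware Minimization (GSAM) adds to SAM an ascent step, scaled by a coefficient $\alpha$, that is orthogonal to the gradient of the perturbed loss. Orthogonality is meant to keep this step from interfering with optimization. We ask how large $\alpha$ can safely be, and find the exact answer for full-batch training on smooth, coercive, convex losses at a fixed perturbation radius. For $\alpha\le1$, GSAM with vanishing learning rates minimizes every such loss. For every $\alpha>1$, there is one that it drives to infinity, with constant and vanishing learning rates alike. Above the threshold, GSAM on strongly convex losses can in fact imitate an arbitrary scalar differential equation of any order. Solving the inner maximization exactly lowers the threshold for divergence to exactly $1/2$. In contrast, the weighted sum of perturbed loss and surrogate gap, which the orthogonal step was designed to replace, is stable for every weight.

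## 1 Introduction

Sharpness-Aware Minimization (SAM) (Foret et al., 2021) replaces a training loss $f$ by the perturbed loss $f_p(w)=\max_{\|\delta\|\le\rho}f(w+\delta)$. Zhuang et al. (2022) proposed to reduce the *surrogate gap* $h=f_p-f$ as well. They argued against minimizing $f_p+\lambda h$, because the two gradients can conflict. Their method, GSAM, instead follows SAM and also ascends, with weight $\alpha$, the component of $\nabla f$ orthogonal to $\nabla f_p$. To first order this reduces $h$ at no cost in $f_p$, whatever the value of $\alpha$.

Existing guarantees do not reveal any limit on $\alpha$. The convergence theorem of Zhuang et al. allows every constant $\alpha$, but sends the radius to zero. Harada and Iiduka (2024) keep the radius constant, but require $\rho(1+|\alpha|)$ to shrink with the target accuracy. In both cases the ascent step is a small error term. SAM needs no such restriction on convex losses, where it converges at every fixed radius (Khanh et al., 2024).

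We therefore ask: **at a fixed radius, how much orthogonal ascent can GSAM afford?**

The answer is governed by one scalar, which we call the *gain*. Along a valley of constant slope, the ascent step multiplies the descent by this gain. Convexity keeps the gain positive up to a critical value of $\alpha$. Beyond that value, motion across the valley can keep the gain negative on average, and the iterates climb forever.

The paper makes four contributions.

- We prove that GSAM converges on all smooth, coercive, convex losses if and only if $\alpha\le1$. The positive part has a dimension-free rate, including at $\alpha=1$ (Thm. 5.1).
- For every $\alpha>1$, we realize arbitrary scalar differential equations, to any accuracy, as GSAM dynamics on strongly convex losses (Thm. 4.1).
- We prove that GSAM with the exact gradient of $f_p$ stays bounded on the same class of losses if and only if $\alpha\le1/2$ (Thm. 5.2).
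- We show that the weighted sum $f_p+\lambda h$ has no such threshold (Cor. 5.3).

## 2 Preliminaries

### 2.1 Notations

- $\mathcal F_L$: the convex functions $f:\mathbb R^k\to\mathbb R$, in any dimension $k$, that have an $L$-Lipschitz gradient and satisfy $f(w)\to\infty$ as $\|w\|\to\infty$. We write $f^*=\min f$.
- $\rho>0$ and $\alpha\ge0$: the perturbation radius and the ascent coefficient.
- $(\eta_t)$: a *schedule*, meaning learning rates with $0<\eta_t\le1/L$ and $\sum_t\eta_t=\infty$.
- $g=\nabla f(w)$ and $p=\nabla f(w+\delta)$: the gradients at the current and perturbed weights.
- $\ell(z)$: the Huber function, equal to $z^2/2$ for $|z|\le1$ and to $|z|-1/2$ otherwise.

Every $f\in\mathcal F_L$ satisfies (Nesterov, 2018, Thm. 2.1.5)

$$
\frac1{2L}\|\nabla f(v)-\nabla f(w)\|^2\le f(v)-f(w)-\langle\nabla f(w),v-w\rangle\le\frac L2\|v-w\|^2. \tag{1}
$$

### 2.2 The GSAM update

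Let $\beta=\langle g,p\rangle/\|p\|^2$, with $\beta=0$ if $p=0$. Then $g_\perp=g-\beta p$ is orthogonal to $p$. Full-batch GSAM is the iteration

$$
w_{t+1}=w_t-\eta_t\,d(w_t),\qquad d=p-\alpha g_\perp=(1+\alpha\beta)p-\alpha g. \tag{2}
$$

We consider two perturbations.

- **One-step:** $\delta=\rho g/\|g\|$, with $\delta=0$ if $g=0$. This is the implemented algorithm, without the numerical safeguard in the denominator.
- **Exact:** $\delta$ is any maximizer of $f(w+\delta)$ over $\|\delta\|\le\rho$. Then $p$ is a subgradient of $f_p$, and equals $\nabla f_p(w)$ wherever that gradient exists. This is the idealized algorithm that motivates the method.

## 3 The gain controls the motion along a valley

### 3.1 Orthogonal ascent can reverse the descent

Define the gain $\gamma=1-\alpha(1-\beta)$. Eq. 2 becomes

$$
d=\gamma g+(1+\alpha\beta)(p-g). \tag{3}
$$

If $f$ has the same slope $c$ in some direction at $w$ and at $w+\delta$, then the component of $d$ in that direction is exactly $\gamma c$. SAM has $\gamma=1$. A negative gain sends the iterate uphill in that direction.

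**A toy example.** Take $f(x,z)=\frac12x^2+c\,\ell(z)$ with $z>1$, the one-step perturbation, and a constant learning rate $\eta\le1$. For $c=0$, the coordinate $x$ has the attracting two-cycle $\pm\eta\rho/(2-\eta)$ of SAM (Bartlett et al., 2023). On this cycle $\beta=|x|/(|x|+\rho)=\eta/2$. The cycle persists for small $c>0$, so $z$ grows without bound whenever $\alpha(1-\eta/2)>1$.

This example relies on overshooting, and $c$ is chosen after $\eta$. It leaves open whether decaying the learning rate restores convergence. We will show that in general it does not.

### 3.2 Convexity bounds the gain from below

**Lemma 3.1.** *Let $f\in\mathcal F_L$ and $g\ne0$.*

*(a) For the one-step perturbation,*

$$
\langle g,p-g\rangle\ge\frac{\|g\|\,\|p-g\|^2}{L\rho},\qquad \Big(\frac{\|g\|}{\|g\|+\|p-g\|}\Big)^2\le\beta\le1.
$$

*(b) For the exact perturbation,*

$$
-1+\min\Big\{1,\frac{\|g\|}{2L\rho}\Big\}\le\beta\le1.
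$$

The difference between the two cases is that the true maximizer can lie on the side opposite to the gradient. The lemma gives $\gamma\ge1-\alpha$ in case (a) and $\gamma\ge1-2\alpha$ in case (b). The next lemma shows that a positive gain suffices for stability on any loss in $\mathcal F_L$, whether or not it has a straight valley.

**Lemma 3.2.** *Let $f\in\mathcal F_L$, and let $w_{t+1}=w_t-\eta_td_t$ for some schedule. Suppose that at every step*

$$
d=\gamma g+\kappa(p-g),\qquad \|\delta\|\le\rho,\qquad 0\le\kappa\le\bar\kappa,\qquad \omega(\|g\|)\le\gamma\le1,
$$

*where $\omega\ge0$ is nondecreasing and positive on $(0,\infty)$.*

*(a) There is $R<\infty$, independent of $w_0$ and of the schedule, such that $\limsup_t\|w_t\|\le R$.*

*(b) If the perturbation is one-step and $\eta_t\to0$, then $f(w_t)\to f^*$.*

All proofs are in Appendix A.

## 4 GSAM with $\alpha>1$ imitates arbitrary differential equations

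### 4.1 General idea: cancel the leading slope

When $\|p\|\gg\|g\|$, the coefficient $\beta$ is small and $d\approx p-\alpha g$. The slope of a convex loss cannot decrease between $w$ and $w+\delta$. Once $\alpha>1$, it can increase by exactly the factor $\alpha$, and the leading terms of $p$ and $\alpha g$ then cancel in the direction of $g$. The motion in that direction is decided by lower-order terms of the loss near $w+\delta$. We show that convexity places no restriction on the motion these terms can produce.

### 4.2 The realization theorem

A scalar equation $y^{(n)}=Q(y,y',\dots,y^{(n-1)})$ corresponds to the vector field

$$
F_Q(\theta)=(\theta_2,\dots,\theta_n,Q(\theta)),\qquad\theta\in\mathbb R^n.
$$

Its equilibria all lie on the first coordinate axis.

**Theorem 4.1.** *Let $\alpha>1$, $\rho>0$ and $n\ge2$. Let $Q\in C^\infty(\mathbb R^n)$, and let $\mathcal C\subset\mathbb R^n$ be a compact set disjoint from the first coordinate axis. For every $\tau>0$ and integer $r\ge0$, there exist a strongly convex $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient and an invertible linear map $A$ such that one-step GSAM satisfies*

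$$
\big\|-A^{-1}d(A\,\cdot)-F_Q\big\|_{C^r(\mathcal C)}\le\tau.
$$

*Moreover, $g\ne0$, $p\ne0$ and $|\beta|\le\tau$ on $A\mathcal C$.*

Equilibria must be excluded from the persistent dynamics: by Eq. 2, $\langle d,p\rangle=\|p\|^2$, so on a convex loss $d$ vanishes only at minimizers. Since the approximation holds in $C^1$, any hyperbolic periodic orbit or hyperbolic invariant set of the equation that avoids the axis persists in the flow $\dot w=-d(w)$. For $\alpha\le1$, Lemma 3.1 and Eq. 3 show that this flow strictly decreases every convex loss away from its minimizers.

## 5 Stability thresholds of GSAM

### 5.1 The one-step perturbation has threshold $1$

**Theorem 5.1.** *Fix $L,\rho>0$ and use the one-step perturbation.*

*(a) Let $\alpha\le1$ and $f\in\mathcal F_L$. For every initialization and every schedule, the iterates are bounded. If $\eta_t\to0$, then $f(w_t)\to f^*$. For $0<\varepsilon\le L\rho/16$ and the constant learning rate $\eta=\varepsilon/(4L^2\rho)$, we have $\|\nabla f(w_t)\|\le\varepsilon$ for some*

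$$
t\le\frac{8L^2\rho\,(f(w_0)-f^*)}{\varepsilon^3\max\{1-\alpha,\sqrt{\varepsilon/(L\rho)}\}}.
$$

*(b) Let $\alpha>1$. There are $f\in\mathcal F_L$ on $\mathbb R^4$ and a nonempty open set of initializations from which $f(w_t)\to\infty$ under every schedule. There are also a strongly convex $f\in\mathcal F_L$ on $\mathbb R^3$ and a nonempty open set of initializations from which $\inf_t\|\nabla f(w_t)\|>0$ under every schedule.*

The threshold does not depend on $L$ or $\rho$. For part (b), we use Thm. 4.1 to sustain an oscillation across a valley without any overshooting. During the oscillation the gain stays close to $1-\alpha<0$.

The tuned coefficients reported by Zhuang et al. (2022, Table 4) range from $0.005$ to $1.0$, so all lie in the convergent range. Their convergence theorem is consistent with part (b), because it lets the radius vanish.

### 5.2 The exact perturbation has threshold $1/2$

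One might attribute the divergence to the error in the one-step approximation of $\nabla f_p$. However, removing that error lowers the threshold.

**Theorem 5.2.** *Fix $L,\rho>0$ and use the exact perturbation, with any rule for breaking ties.*

*(a) If $\alpha\le1/2$, the iterates are bounded for every $f\in\mathcal F_L$, every initialization and every schedule.*

*(b) If $\alpha>1/2$, there are $f\in\mathcal F_L$ on $\mathbb R^2$ and a nonempty open set of initializations from which $f_p(w_t)\ge f(w_t)\to\infty$ under every schedule.*

**Why orthogonality does not protect the perturbed loss.** Even when $f$ is smooth, $f_p$ has a crease where the worst-case perturbation jumps from one wall of a valley to the other. The iterates cross this crease repeatedly. Each ascent step is orthogonal to the gradient of the active branch of $f_p$, but it can raise the other branch. In part (b) these increases outweigh the descent, however small the learning rate is.

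### 5.3 The weighted combination has no threshold

Descent on $f_p+\lambda h$ uses the direction $p+\lambda(p-g)=g+(1+\lambda)(p-g)$. Its gain is identically $1$, so Lemma 3.2 applies with $\kappa=1+\lambda$.

**Corollary 5.3.** *For every $\lambda\ge0$, every $f\in\mathcal F_L$ and every schedule, the iterates of the weighted combination are bounded under either perturbation. Under the one-step perturbation with $\eta_t\to0$, they satisfy $f(w_t)\to f^*$.*

## 6 Conclusion

On smooth convex losses, the orthogonal ascent step is safe exactly up to $\alpha=1$ as implemented, and up to $\alpha=1/2$ with exact perturbations. The instability comes from the projection, since a plain penalty on the surrogate gap is stable at every weight. These are worst-case results for full-batch updates without momentum. The divergent examples are ill-conditioned and climb slowly, and the results make no claim about test accuracy.

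## A Proofs

**Rescaling.** For $a>0$, run GSAM on $a\rho^2f(\cdot/\rho)$ with radius $\rho$ and learning rates $\eta_t$. Its iterates are $\rho$ times those obtained on $f$ with radius $1$ and learning rates $a\eta_t$. The Lipschitz constant of the gradient is multiplied by $a$. In all constructions we may therefore take $\rho=1$, allow any finite Lipschitz constant, and assume that all learning rates lie below a positive constant of our choice.

### A.1 Proof of Lemma 3.1

(a) Adding the lower bound in Eq. 1 to the same bound with the two points exchanged gives $\langle p-g,\delta\rangle\ge\|p-g\|^2/L$. This is the first claim. In particular $\langle g,p\rangle\ge\|g\|^2$, so $\|p\|\ge\|g\|$ and

$$
\frac{\|g\|^2}{\|p\|^2}\le\beta\le\frac{\|g\|}{\|p\|}\le1.
$$

The triangle inequality gives the stated lower bound.

(b) Testing the maximum at $\rho g/\|g\|$ and using convexity gives $h(w)\ge\rho\|g\|$. Eq. 1 gives

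$$
h(w)=f(w+\delta)-f(w)\le\rho\|p\|-\frac{\|p-g\|^2}{2L}.
$$

Hence $\|p\|-\|g\|\ge\|p-g\|^2/(2L\rho)$, and $|\beta|\le\|g\|/\|p\|\le1$. If $\beta\ge0$, the lower bound is immediate. If $\beta<0$, then $\|p-g\|\ge\|p\|$, so

$$
1+\beta\ge\frac{\|p\|-\|g\|}{\|p\|}\ge\frac{\|p\|}{2L\rho}\ge\frac{\|g\|}{2L\rho}.\qquad\square
$$

### A.2 Proof of Lemma 3.2

Translate so that $f(0)=f^*=0$. Put $B=\bar\kappa L\rho$ and $w^+=w-\eta d$. Then $\|d-\gamma g\|\le B$ and $\|d\|\le\|g\|+B$.

#### Step 1: Far away, the two gradients have the same radial component

Fix $G<\infty$. We claim that

$$
\frac{\langle p-g,w\rangle}{\|w\|}\to0\quad\text{as }\|w\|\to\infty,\quad\text{uniformly over }\|g\|\le G,\ \|\delta\|\le\rho. \tag{4}
$$

By compactness, it suffices to consider sequences with $\|w_j\|\to\infty$, $w_j/\|w_j\|\to u$, $g_j\to\bar g$ and $p_j\to\bar p$. For fixed $x$, convexity gives $\langle g_j-\nabla f(x),w_j-x\rangle\ge0$. Dividing by $\|w_j\|$ and passing to the limit gives $\langle\bar g,u\rangle\ge\langle\nabla f(x),u\rangle$.

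Now take $x=w_i+\delta_i$ and let $i\to\infty$. This gives $\langle\bar g,u\rangle\ge\langle\bar p,u\rangle$. Since $(w_j+\delta_j)/\|w_j\|\to u$ as well, exchanging the two sequences gives the reverse inequality. This proves Eq. 4.

#### Step 2: Boundedness

By coercivity and convexity, there are $c,R_0>0$ with $f(w)\ge c\|w\|$ for $\|w\|\ge R_0$. At such points $\langle g,w\rangle\ge c\|w\|$, so $\|g\|\ge c$ and $\gamma\ge\gamma_0:=\omega(c)>0$. Eq. 1 and $\eta\le1/L$ give

$$
\begin{aligned}
f(w^+)-f(w)&\le\frac\eta2\big(\|d-g\|^2-\|g\|^2\big)\\
&\le\frac\eta2\Big(\big((1-\gamma_0)\|g\|+B\big)^2-\|g\|^2\Big)
\le\frac\eta2\Big(\frac{B^2}{\gamma_0}-\gamma_0\|g\|^2\Big).
\end{aligned} \tag{5}
$$

The last inequality is convexity of the square. Define

$$
V(w)=f(w)+K\|w\|,\qquad K=\frac{2+B^2/\gamma_0}{\gamma_0c}.
$$

We have $\|w^+\|-\|w\|\le\eta(\|g\|+B)$. By Eq. 5, there is therefore $G$ such that $V(w^+)\le V(w)-\eta$ whenever $\|w\|\ge R_0$ and $\|g\|\ge G$.

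If instead $\|g\|\le G$, then Eq. 4 shows that for all sufficiently large $\|w\|$,

$$
\|w^+\|-\|w\|\le-\eta\frac{\langle d,w\rangle}{\|w\|}+\frac{\eta(G+B)^2}{2L\|w\|}\le-\frac{\eta\gamma_0c}2.
$$

Together with Eq. 5, this again gives $V(w^+)\le V(w)-\eta$.

Thus $V$ decreases by at least $\eta_t$ outside a fixed ball. Steps from inside the ball have bounded length, so some sublevel set of $V$ contains the ball and all points reachable from it in one step. This sublevel set is bounded and forward invariant. Every trajectory enters it, because $\sum_t\eta_t=\infty$. This proves (a).

#### Step 3: Convergence

Fix $\varepsilon>0$, and choose $R_\varepsilon$ such that $\{f\le\varepsilon\}$ lies in the ball of radius $R_\varepsilon$ about $0$. If $f(w)\ge\varepsilon$, convexity along the segment from $0$ to $w$ gives $\|g\|\ge c_\varepsilon:=\varepsilon/R_\varepsilon$. At such points, Lemma 3.1(a) gives $\langle g,d\rangle\ge\omega(c_\varepsilon)\|g\|^2$, while $\|d\|\le(1+B/c_\varepsilon)\|g\|$. Since $\eta_t\to0$, Eq. 1 yields, for all large $t$,

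$$
f(w_t)\ge\varepsilon\quad\Longrightarrow\quad f(w_{t+1})\le f(w_t)-\tfrac12\eta_t\,\omega(c_\varepsilon)c_\varepsilon^2.
$$

On $\{f\le\varepsilon\}$ the direction $d$ is bounded, so for large $t$ a step from this set raises $f$ by at most $\varepsilon$. As $\sum_t\eta_t=\infty$, we conclude that $\limsup_tf(w_t)\le2\varepsilon$. This proves (b). $\square$

### A.3 Proof of Thm. 4.1

We use the following extension theorem (Azagra et al., 2018, Thm. 2.4). Let $E\subset\mathbb R^n$, $\psi:E\to\mathbb R$, $G:E\to\mathbb R^n$ and $M>0$ satisfy

$$
\psi(v)-\psi(w)-\langle G(w),v-w\rangle\ge\frac1{2M}\|G(v)-G(w)\|^2\qquad(v,w\in E). \tag{6}
$$

Then $\psi$ extends to a convex function on $\mathbb R^n$ whose gradient is $M$-Lipschitz and equals $G$ on $E$.

Take $\rho=1$ and put $m=n-1$.

#### Step 1: A linear change of variables

For a polynomial $P(\zeta)=\sum_{j=0}^mP_j\zeta^j$, write $P[\theta]=\sum_{j=0}^mP_j\theta_{j+1}$. If $\deg P<m$, the derivative of $P[\theta]$ along $F_Q$ is $(\zeta P)[\theta]$. Set

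$$
\Pi(\zeta)=\prod_{j=1}^m(\zeta+j),\qquad S=\Pi[\theta],\qquad X_i=\Big(\frac{i\,\Pi}{\zeta+i}\Big)[\theta],\qquad \Xi_i=X_i-S=-\Big(\frac{\zeta\,\Pi}{\zeta+i}\Big)[\theta]
$$

for $i=1,\dots,m$. Evaluation at $-1,\dots,-m$ shows that the polynomials $\Pi/(\zeta+i)$ form a basis of the polynomials of degree below $m$. Hence $(X,S)$ and $(\Xi,S)$ are both linear coordinate systems on $\mathbb R^n$. Also, $\Xi=0$ exactly when $\theta_2=\dots=\theta_n=0$, so $\|\Xi\|$ is bounded away from zero near $\mathcal C$.

In these coordinates $F_Q$ reads

$$
\dot X=-\Lambda\Xi,\qquad\dot S=q(\Xi,S), \tag{7}
$$

where $\Lambda=\operatorname{diag}(1,\dots,m)$ and $q$ is smooth.

#### Step 2: The loss on two patches

Let $\mathcal B$ be a closed ball in $(\Xi,S)$-space containing the image of $\mathcal C$ in its interior. Choose $K>0$ with $\alpha K-\partial_Sq\ge1$ on $\mathcal B$, and put

$$
W(Y,Z)=\frac{\alpha K}2Z^2-\int_0^Zq(Y,\sigma)\,d\sigma.
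$$

Write $w=(x,s)\in\mathbb R^m\times\mathbb R$. For small $\varepsilon>0$, define two disjoint compact convex sets

$$
E_0=\{(\varepsilon^5X,\ \varepsilon^7S):(\Xi,S)\in\mathcal B\},\qquad E_1=\{(\varepsilon^4Y,\ 1+\varepsilon^7Z):(Y,Z)\in\mathcal B\},
$$

and let $A\theta=(\varepsilon^5X,\varepsilon^7S)$. On $E_0$ and $E_1$, respectively, prescribe

$$
\begin{aligned}
f_0&=s+\frac{\varepsilon^8K}2S^2+\frac{\varepsilon^9}2\|\Xi\|^2,\\
f_1&=\frac{1+\alpha}2+\alpha(s-1)+\frac{\varepsilon^3}2Y^\top\Lambda Y+\varepsilon^8W(Y,Z).
\end{aligned}
$$

Their gradients with respect to $(x,s)$ are

$$
\begin{aligned}
\nabla f_0&=\Big(\varepsilon^4\Xi,\ \ 1+\varepsilon KS-\varepsilon^2\textstyle\sum_i\Xi_i\Big),\\
\nabla f_1&=\Big(\varepsilon^{-1}\Lambda Y+\varepsilon^4\nabla_YW,\ \ \alpha+\varepsilon\big(\alpha KZ-q(Y,Z)\big)\Big).
\end{aligned} \tag{8}
$$

#### Step 3: The patches extend to one strongly convex loss

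The function $f_0$ is a quadratic with positive definite Hessian. The Hessian of $f_1$ in the variables $(Y,Z)$ is

$$
\varepsilon^8\big(\operatorname{diag}(\varepsilon^{-5}\Lambda,0)+\nabla^2W\big).
$$

On $\mathcal B$, the matrix $\nabla^2W$ is bounded and $\partial_Z^2W\ge1$. A Schur complement shows that this Hessian is positive definite for small $\varepsilon$. So each function is strongly convex on its own patch.

For $v_0\in E_0$ and $v_1\in E_1$, Eq. 8 gives, uniformly,

$$
\begin{aligned}
f_1(v_1)-f_0(v_0)-\langle\nabla f_0(v_0),v_1-v_0\rangle&=\frac{\alpha-1}2+O(\varepsilon),\\
f_0(v_0)-f_1(v_1)-\langle\nabla f_1(v_1),v_0-v_1\rangle&=\frac{\alpha-1}2+O(\varepsilon).
\end{aligned}
$$

Both are positive for small $\varepsilon$. This is the only place where $\alpha>1$ is used.

Fix such an $\varepsilon$ and let $E=E_0\cup E_1$. For the prescribed values and gradients, the left side of Eq. 6 is at least $\mu\|v-w\|^2$ on $E\times E$, for some $\mu>0$. The prescribed gradient is Lipschitz on $E$. After subtracting $\frac\mu2\|\cdot\|^2$, the data therefore satisfy Eq. 6 for large $M$. Extend them and add $\frac\mu2\|\cdot\|^2$ back. We obtain a strongly convex $f$ with Lipschitz gradient that has the prescribed values and gradients on both patches.

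#### Step 4: The GSAM direction

Let $w=A\theta$, with $\theta$ in a small fixed compact neighborhood of $\mathcal C$. By Eq. 8,

$$
\frac g{\|g\|}=\Big(\varepsilon^4\big(\Xi+O(\varepsilon)\big),\ \ 1+O(\varepsilon^8)\Big).
$$

So for small $\varepsilon$ the point $w+g/\|g\|$ lies in $E_1$, with coordinates $Y=\Xi+O(\varepsilon)$ and $Z=S+O(\varepsilon)$. Hence

$$
p=\Big(\varepsilon^{-1}\big(\Lambda\Xi+O(\varepsilon)\big),\ \ \alpha+\varepsilon\big(\alpha KS-q(\Xi,S)\big)+O(\varepsilon^2)\Big).
$$

We have $\langle g,p\rangle=O(1)$, and $\varepsilon\|p\|$ is bounded away from zero. Thus $\beta=O(\varepsilon^2)$. In the last coordinate of $d=(1+\alpha\beta)p-\alpha g$, the terms $\alpha+\varepsilon\alpha KS$ cancel, leaving

$$
d=\Big(\varepsilon^{-1}\big(\Lambda\Xi+O(\varepsilon)\big),\ \ -\varepsilon\big(q(\Xi,S)+O(\varepsilon)\big)\Big).
$$

In the coordinates $(X,S)$, the vector $-\varepsilon^6d$ is therefore $(-\Lambda\Xi,q)+O(\varepsilon)$, which matches Eq. 7.

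Every remainder $O(\varepsilon^j)$ in this step is $\varepsilon^j$ times a function that is smooth in $(\varepsilon,\Xi,S)$ up to and including $\varepsilon=0$. The approximation consequently holds in $C^r$. Finally, replacing $f$ by $\varepsilon^6f$ multiplies $d$ by $\varepsilon^6$ and leaves $\beta$ unchanged. Taking $\varepsilon$ small completes the proof. $\square$

### A.4 Proof of Thm. 5.1

#### Step 1: Boundedness and convergence for $\alpha\le1$

Put $\kappa=1+\alpha\beta$. For $g\neq0$, Lemma 3.1(a) and $\|p-g\|\le L\rho$ give

$$
1\le\kappa\le2,\qquad 1\ge\gamma\ge\beta\ge\Big(\frac{\|g\|}{\|g\|+L\rho}\Big)^2.
$$

These bounds also hold for $g=0$, where $\beta=0$. So Lemma 3.2 applies to Eq. 3.

#### Step 2: The rate

Suppose $r:=\|g\|>\varepsilon$, and put $e=\|p-g\|$ and $D=\gamma r^2+\kappa re^2/(L\rho)$. Lemma 3.1(a) gives $\langle g,d\rangle\ge D$. Since $L\eta\le1/2$ and $2L\eta\le r/(2L\rho)$,

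$$
\frac{L\eta}2\|d\|^2\le L\eta\,(\gamma r^2+2\kappa e^2)\le\frac D2.
$$

By Eq. 1, the step decreases $f$ by at least $\eta D/2$.

We always have $D\ge(1-\alpha)r^2$. We also have $\gamma\ge\beta\ge r^2/(r+e)^2$. If $e\le r$, this gives $D\ge r^2/4\ge r^2\sqrt{\varepsilon/(L\rho)}$. If $e>r$, it gives

$$
D\ge\frac{r^4}{4e^2}+\frac{re^2}{L\rho}\ge r^2\sqrt{\frac r{L\rho}}.
$$

So every step taken before the gradient norm reaches $\varepsilon$ decreases $f$ by at least

$$
\frac{\varepsilon^3}{8L^2\rho}\max\Big\{1-\alpha,\sqrt{\frac{\varepsilon}{L\rho}}\Big\}.
$$

This proves (a).

#### Step 3: An equation with a robust oscillation

For $\theta\in\mathbb R^3$, define

$$
a=\theta_1+\theta_3,\qquad b=\theta_2^2+\theta_3^2-1,\qquad\nu=a+b\theta_3,\qquad Q=-\theta_2-\nu.
$$

Along $F_Q$ we have $\dot a=-\nu$ and $\dot b=-2\theta_3\nu$. Hence $V=a^2+b^2/2$ satisfies $\dot V=-2\nu^2$. The set $\mathcal C=\{V\le1/4\}$ is compact and forward invariant. It avoids the first axis, on which $V\ge1/2$.

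Consider an orbit in $\mathcal C$ with $\nu\equiv0$. On it $a$ and $b$ are constant, and $(\theta_2,\theta_3)$ rotates on a circle of positive radius. The identity $a+b\theta_3\equiv0$ then forces $a=b=0$. By LaSalle's invariance principle, $V$ decreases to zero along every orbit in $\mathcal C$. By Dini's theorem the convergence is uniform. Fix $T>0$ such that $V\le1/32$ on all these orbits from time $T$ onward.

Now consider a sequence that satisfies

$$
\theta^{t+1}=\theta^t+\eta_t\big(F_Q(\theta^t)+\xi_t\big),\qquad\eta_t\le\tau,\qquad\|\xi_t\|\le\tau, \tag{9}
$$

whenever $\theta^t\in\mathcal C$, where $\tau\le1$. Suppose $V(\theta^0)\le1/16$. Let $e_t$ be the distance from $\theta^t$ to the exact orbit of $\theta^0$ at time $\sum_{j<t}\eta_j$. While $\theta^t\in\mathcal C$, we have

$$
e_{t+1}\le(1+C\eta_t)e_t+C\eta_t\tau
$$

with an absolute constant $C$. Hence $e_t\le\tau\exp(C(T+1))$ for elapsed times up to $T+1$, up to and including a first exit from $\mathcal C$.

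For small enough $\tau$, it follows that $V(\theta^t)\le1/8$ throughout this period, so no exit occurs. It also follows that $V(\theta^t)\le1/16$ at the first index with elapsed time at least $T$. Restarting from that index shows that the sequence never leaves $\mathcal C$. Fix such a $\tau$.

#### Step 4: Non-convergence and divergence for $\alpha>1$

Thm. 4.1 provides a strongly convex $\varphi$ on $\mathbb R^3$ and a linear map $A$ with two properties. The GSAM field in the coordinates $\theta$ is within $\tau/2$ of $F_Q$ on $\mathcal C$, and $\gamma\le-(\alpha-1)/2$ on $A\mathcal C$.

By Step 3, GSAM on $\varphi$ with $\eta_t\le\tau$, started in the open set $U=A\{V<1/16\}$, stays in $A\mathcal C$. The gradient does not vanish on this compact set. This proves the statement in $\mathbb R^3$.

Next let $f(v,z)=\varphi(v)+c\,\ell(z)$ with $c>0$. This loss is convex and coercive, with Lipschitz gradient. For $v\in A\mathcal C$ and $z>1$, the perturbation increases $z$, so

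$$
g=\big(\nabla\varphi(v),\,c\big),\qquad p=\bigg(\nabla\varphi\Big(v+\frac{\nabla\varphi(v)}{\sqrt{\|\nabla\varphi(v)\|^2+c^2}}\Big),\ c\bigg).
$$

Neither vector depends on $z$. As $c\to0$, they converge uniformly on $A\mathcal C$ to the corresponding vectors for $\varphi$, which are bounded away from zero. Hence $\gamma$ and the $v$-component of $d$ converge uniformly too.

For small $c$, the sequence $A^{-1}v_t$ therefore satisfies Eq. 9, and $\gamma\le-(\alpha-1)/4$. By Eq. 3, the last coordinate of $d$ is $\gamma c$. Starting from $U\times(1,\infty)$, induction gives $v_t\in A\mathcal C$ and

$$
z_t\ge z_0+\frac{c(\alpha-1)}4\sum_{j<t}\eta_j\longrightarrow\infty.
$$

Thus $f(w_t)\to\infty$. Rescaling gives (b) for the prescribed $L$ and $\rho$. $\square$

### A.5 Proof of Thm. 5.2

#### Step 1: Boundedness for $\alpha\le1/2$

For $g\ne0$, Lemma 3.1(b) gives

$$
\frac12\le1+\alpha\beta\le\frac32,\qquad 1\ge\gamma\ge\frac{1+\beta}2\ge\frac12\min\Big\{1,\frac{\|g\|}{2L\rho}\Big\}.
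$$

These bounds also hold for $g=0$. Lemma 3.2(a) proves (a).

#### Step 2: An asymmetric valley for $\alpha>1/2$

Take $\rho=1$. For $0<\varepsilon<1/2$, put $s=1-2\varepsilon$ and $b=s+2+2/\varepsilon$. Define a convex $\varphi:\mathbb R\to\mathbb R$ by

$$
\varphi'=-1\ \text{ on }(-\infty,-\varepsilon],\qquad\varphi'=s\ \text{ on }[0,1-\varepsilon^2],\qquad\varphi'=b\ \text{ on }[1,\infty),
$$

with $\varphi'$ interpolated linearly on the two remaining intervals. Then

$$
\varphi(1)-\varphi(-1)=-(1-\varepsilon)-\varepsilon^2+s+\frac{\varepsilon^2(b-s)}2=0,
$$

and $\varphi<\varphi(1)$ on $(-1,1)$. The number

$$
\Gamma=\alpha\Big(1+s-\frac sb\Big)-1
$$

tends to $2\alpha-1>0$ as $\varepsilon\to0$. Fix $\varepsilon$ with $\Gamma>0$.

Let $f(x,z)=\varphi(x)+c\,\ell(z)$. For $c>0$ this loss is convex and coercive, with Lipschitz gradient. For $z\ge2$, the maximizers $\delta$ depend only on $(x,c)$.

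#### Step 3: A linear quantity increases at every step

At $(x,c)=(0,0)$ the maximizers are exactly $(\pm1,0)$. By compactness, all maximizers approach this pair as $(x,c)\to(0,0)$. Put $u=b$ if the chosen maximizer is near $(1,0)$, and $u=-1$ if it is near $(-1,0)$. Uniformly over the choice of maximizer,

$$
g=(s+o(1),\,c),\qquad p=(u+o(1),\,c),\qquad\beta=\frac su+o(1).
$$

Eqs. 2 and 3 give $d_x=u+o(1)$ and $d_z=\gamma c$. Both possible values of $u$ satisfy $1/u=u/b-1+1/b$. Therefore

$$
\gamma=1-\alpha+\frac{\alpha s}u+o(1)=-\Gamma+\frac{\alpha s}b\,d_x+o(1).
$$

Choose $0<\sigma<1/2$ so small that, for $|x|\le\sigma$ and $0<c\le\sigma$, the last error is at most $\Gamma/2$ in absolute value and $|d_x-u|\le1/2$. Then $\zeta=z-(\alpha sc/b)\,x$ satisfies

$$
\zeta_{t+1}\ge\zeta_t+\frac{c\Gamma}2\eta_t\qquad\text{whenever }|x_t|\le\sigma\text{ and }z_t\ge2. \tag{10}
$$

#### Step 4: The iterates stay in the valley

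For $c=0$ and $\sigma/2\le|x|\le\sigma$, the difference $\varphi(x+1)-\varphi(x-1)$ has the sign of $x$. The unique maximizer is then $(\operatorname{sign}x,0)$. By compactness, we can fix $c\in(0,\sigma]$ so small that $u$, and hence $d_x$, has the sign of $x$ throughout this range.

Assume $\eta_t(b+1)\le\sigma/2$. A step then changes $x$ by at most $\sigma/2$, and moves it toward zero when $|x|\ge\sigma/2$. So $|x_t|\le\sigma$ is preserved while $z_t\ge2$.

Start from the open set $|x_0|<\sigma$, $z_0>2+2\alpha sc\sigma/b$. By Eq. 10 and induction, every $t$ satisfies $|x_t|\le\sigma$ and

$$
z_t\ge z_0-\frac{2\alpha sc\sigma}b+\frac{c\Gamma}2\sum_{j<t}\eta_j>2.
$$

Thus $z_t\to\infty$, and $f(w_t)\to\infty$. Rescaling completes the proof. $\square$

## B Related works

The closest positive result is Theorem 3.2 of Khanh et al. (2024). It proves that SAM, with bounded radii and learning rates that are square-summable but not summable, minimizes smooth convex losses with bounded level sets. The convergence statement in Thm. 5.1(a) extends this from $\alpha=0$ to the largest possible range of $\alpha\ge0$. Dai et al. (2023) and Si and Yun (2023) also exploit convexity to analyze SAM at a fixed radius. Theorem 3.3 of the latter yields a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-4})$ steps. Our bound is $O(\varepsilon^{-3})$ for fixed $\alpha<1$ and $O(\varepsilon^{-7/2})$ at $\alpha=1$; we do not claim that these exponents are optimal. The non-convergence examples of Si and Yun use stochastic gradients, nonconvexity or nonsmoothness, none of which is needed here.

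Bartlett et al. (2023) and Wen et al. (2022) showed that SAM oscillates across a valley and drifts along it toward lower curvature. The drift studied here has a different source: the projection rescales the slope of the valley, and the drift occurs even when the cross-section does not change. The motion along the crease in Thm. 5.2 is a discrete counterpart of a sliding mode (Filippov, 1988).

Building hard examples by convex interpolation is an established technique (Taylor et al., 2017; Bolte and Pauwels, 2022). We use the extension theorem of Azagra et al. (2018) because gradients must be prescribed on whole neighborhoods. The change of variables in Appendix A.3 is the controllable canonical form from linear control theory, and the feedback in Appendix A.4 is a damping control in the style of Jurdjevic and Quinn (1978).
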